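# The Computational Price of Heavy-Tailed Rewards in Reinforcement Learning with Function Approximation: Sharp Regret Bounds with and without Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards with only a finite $(1+\epsilon)$-th moment are known to raise the regret of reinforcement learning (RL) from $\sqrt K$ to $K^{\frac1{1+\epsilon}}$. We show that they also separate what can be learned from what can be learned in polynomial time, and we determine the size of this separation. Consider $d$-dimensional linear MDPs with a fixed horizon and polynomially many actions. Let $\Gamma\le d$ bound an instance-dependent extrapolation coefficient, and put $\alpha=\frac{1-\epsilon}{2(1+\epsilon)}$. For every $\epsilon\in(0,1)$ and large $K$, we prove that the minimax regret is $\tilde\Theta\big(\sqrt d\,(\Gamma/d)^{\alpha}K^{\frac1{1+\epsilon}}\big)$. We then give a polynomial-time algorithm with regret $\tilde O\big(\sqrt d\,(\Gamma/d)^{\alpha/2}K^{\frac1{1+\epsilon}}\big)$, which knows neither the transitions nor $\Gamma$. Our main theorem states that, under the bipartite planted clique conjecture, no polynomial-time algorithm improves on this by any power of $d$. Efficient algorithms therefore obtain exactly the square root of the available instance-dependent saving. The gap already appears in realizable linear contextual bandits, where it vanishes if the variance is finite. The reduction uses hypercontractivity to simulate the rewards of an adaptive learner without knowing the reward parameter.

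## 1 Introduction

Linear MDPs are the standard model in which RL with a large state space is both statistically and computationally tractable (Jin et al., 2020). Huang et al. (2023) asked whether sample efficiency, time efficiency and instance-dependent regret can still be had together when the rewards have only a finite $(1+\epsilon)$-th moment. They gave a polynomial-time algorithm whose leading term is $\tilde O(dHK^{\frac1{1+\epsilon}})$ in the worst case.

The dependence on $d$ turned out to be more delicate than it first appeared. Tajdini et al. (2025) observed that the lower bound of Shao et al. (2018), on which the optimality of the factor $d$ rested, uses moments that grow with $d$. For bandits with polynomially many actions, the coefficient of $K^{\frac1{1+\epsilon}}$ is known to lie between $d^{\frac\epsilon{1+\epsilon}}$ and $\sqrt d$ (Xue et al., 2020; Tajdini et al., 2025). These two values coincide when $\epsilon=1$. With infinite variance, they leave room for polynomial savings on instances with favorable geometry. This leads to our question:

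> *How much regret can be saved on a favorable heavy-tailed instance, and how much of this saving is available in polynomial time?*

We answer both parts in terms of a coefficient $\Gamma^*$ (Definition 3.2). It measures how often the *mean* feature of a new policy can be poorly covered by earlier policies. Write $\alpha=\frac{1-\epsilon}{2(1+\epsilon)}$, and let $\nu^{1+\epsilon}$ bound the central moments of the rewards. We make three contributions.

- **The statistical rate.** We give an algorithm, Split-LSVI, whose exact mode has leading term $\tilde O\big(\nu H\sqrt d\,(\Gamma^*/d)^{\alpha}K^{\frac1{1+\epsilon}}\big)$. For fixed $H$ we prove a matching lower bound (Theorems 5.3 and 6.1).
- **A polynomial-time rate.** The fast mode of Split-LSVI runs in polynomial time and has leading term $\tilde O\big(\nu H\sqrt d\,(\Gamma^*/d)^{\alpha/2}K^{\frac1{1+\epsilon}}\big)$. Neither mode needs the linear model for central moments or the additional higher moment assumed by Huang et al. (2023).
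- **A matching computational lower bound.** Under the bipartite planted clique conjecture, the exponent $\alpha/2$ is optimal among all polynomial-time algorithms. This holds for every $\epsilon<1$ and every polynomial scale of $\Gamma^*$ (Theorem 6.2).

**Table 1.** Coefficient of $K^{\frac1{1+\epsilon}}$ for $\nu=1$, fixed $H$ and polynomially many actions, up to logarithms.

| Algorithm | Setting | Coefficient | Polynomial time? | Optimal given $\Gamma^*$? |
|---|---|---|---|---|
| Heavy-LSVI-UCB (Huang et al., 2023) | linear MDPs | $d$ | Yes | No |
| SupBMM, SupBTC (Xue et al., 2020) | contextual bandits | $\sqrt d$ | Yes | Only if $\Gamma^*\approx d$ |
| Split-LSVI, exact (**this paper**) | linear MDPs | $\sqrt d\,(\Gamma^*/d)^{\alpha}$ | No | **Among all algorithms** |
| Split-LSVI, fast (**this paper**) | linear MDPs | $\sqrt d\,(\Gamma^*/d)^{\alpha/2}$ | Yes | **Among efficient algorithms** (Conjecture 3.3) |

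For example, take $\epsilon=1/3$ and polylogarithmic $\Gamma^*$. The minimax regret is $d^{1/4}K^{3/4}$, while the best polynomial-time regret is $d^{3/8}K^{3/4}$.

The source of the gap is truncation. Truncating the rewards creates a bias, which is a single vector shared by all states. Its effect on a policy is governed by the norm of the expected feature, whereas ordinary exploration bonuses pay for the expected norm. The former can be much smaller, but maximizing it over policies is a nonconvex problem. Our lower bound shows that no other estimator or exploration scheme avoids this difficulty.

**Road Map.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 analyzes the reward estimator. Section 5 presents the algorithm, Section 6 presents the lower bounds, and Section 7 concludes. The appendices contain the full proofs.

**Notations.** Put $p=1+\epsilon$ and $q=p/\epsilon$, so that $\alpha=\frac1p-\frac12=\frac12-\frac1q$. We write $x_{[a,b]}$ for the projection of $x$ onto $[a,b]$, $x_+=\max\{x,0\}$, and $\|x\|_M^2=x^\top Mx$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in all parameters, including the number of actions.

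## 2 Related Work

**Heavy-tailed rewards in bandits and RL.** Reward truncation was used by Bubeck et al. (2013) and Medina and Yang (2016). Truncating the individual terms of a least-squares estimate is due to Shao et al. (2018) and Xue et al. (2020). Our estimator composes these two operations. Tajdini et al. (2025) obtained design-dependent bounds for a fixed arm set. Wang et al. (2025) and Tani and Futami (2026) developed computationally cheaper robust updates. We know of no earlier computational lower bound for heavy-tailed linear bandits or linear MDPs.

**Coverage and misspecification.** Global optimism and the coverage of mean features appear in Zanette et al. (2020, 2021). Our $\Gamma^*$ is a linear-reward version of the sequential extrapolation coefficient of Xie et al. (2023). Our statistical lower bound adapts the nearly orthogonal constructions of Du et al. (2020) and Lattimore et al. (2020). The induction over phases follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Shrinking uncertain features is related to Cassel and Rosenberg (2024).

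**Computational barriers.** Optimistic planning can be NP-hard (Dani et al., 2008), but this alone does not rule out other learners. Hardness for all learners is known with linear optimal value functions (Kane et al., 2022) and for robust bandits (Kosoy and Pathak, 2026). Amortila et al. (2024) raised the related question of the computational cost of avoiding misspecification amplification. Our reduction belongs to the line of work begun by Berthet and Rigollet (2013), and Lemma D.2 is a rejection kernel in the sense of Brennan et al. (2018). Using data points as candidate directions is a familiar device in approximation algorithms, for instance for sparse PCA (Chan et al., 2016).

## 3 Preliminaries

### 3.1 Linear MDPs with Heavy-Tailed Rewards

**Definition 3.1.** The MDP has horizon $H$, a layered state space $\mathcal S$, a fixed initial state $s_1$, and $A$ actions. A known feature map $\phi$ takes values in the unit ball of $\mathbb R^d$. For $s$ in layer $h$,
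$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle\quad(h<H),\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[-1,1].$$
The parameters are unknown and satisfy $\||\mu_h|(\mathcal S)\|\le\sqrt d$ and $\|\theta_h\|\le\sqrt d$. Given $(h,s,a)$, the reward $R$ is drawn from a fixed law, independently of the past and of the next state. It has mean $r_h(s,a)$ and satisfies $\mathbb E|R-r_h(s,a)|^p\le\nu^p$. The numbers $\epsilon\in(0,1]$ and $\nu>0$ are known.

Let $J(\pi)=\mathbb E_\pi\sum_hr_h(s_h,a_h)$, let $\pi^*$ be an optimal policy, and put $\mathrm{gap}(\pi)=J(\pi^*)-J(\pi)$. The regret is $\mathrm{Regret}(K)=\sum_{k\le K}\mathrm{gap}(\pi_k)$. A linear contextual bandit with i.i.d. contexts is the case $H=2$, $\phi(s_1,\cdot)=e_1$, $\theta_1=0$.

### 3.2 The Extrapolation Coefficient

Write $\phi_h^\pi=\mathbb E_\pi\phi(s_h,a_h)$ and $\Sigma_h^\pi=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$.

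**Definition 3.2.** For policies $\pi_1,\dots,\pi_K$, put $\bar\Sigma_{k,h}=I+\sum_{i<k}\Sigma_h^{\pi_i}$. Define
$$\Gamma^*=\max\Big\{1,\ \sup_{\pi_1,\dots,\pi_K}\sum_{k=1}^K\max_h\|\phi_h^{\pi_k}\|^2_{\bar\Sigma_{k,h}^{-1}}\Big\}.$$

We will use the elliptical potential inequality. For positive semidefinite $d\times d$ matrices $M_k$ of trace at most one,
$$\sum_{k\le K}\operatorname{tr}\Big[\Big(I+\sum_{i<k}M_i\Big)^{-1}M_k\Big]\le2d\log(1+K).\tag{1}$$
Indeed, each term is at most twice the increment of the log-determinant.

By (1) and Jensen's inequality, $\Gamma^*\le2dH\log(1+K)$. The coefficient is much smaller when no policy can align the features of different states. For example, if every policy has $\Sigma_h^\pi\succeq I/(Cd)$ and $\|\phi_h^\pi\|^2\le C/d$ for some $C\ge1$, then step $h$ contributes only $O(C^2\log K)$.

### 3.3 Efficient Algorithms and Bipartite Planted Clique

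A learner is *efficient* if it runs in randomized time $\mathrm{poly}(d,H,A,K)$, given the $A$ feature vectors of each state it visits. As usual, we ignore finite-precision issues.

In the problem $\mathrm{BPC}(n,m,k,\ell)$ one observes a matrix in $\{\pm1\}^{n\times m}$. Under the null hypothesis it is uniformly random. Under the alternative, a uniformly random $k\times\ell$ submatrix is then overwritten with $+1$.

**Conjecture 3.3** (Brennan and Bresler, 2020, Conjecture 2.3). If $n$ and $m$ are polynomially related, $k=o(\sqrt n)$ and $\ell=o(\sqrt m)$, then no randomized polynomial-time test for $\mathrm{BPC}(n,m,k,\ell)$ has both error probabilities tending to zero.

We use the conjecture only with $k=n^{1/3}$ and with $\ell$ polynomially smaller than $\sqrt m$.

## 4 Doubly Truncated Regression

Let $\phi_1,\dots,\phi_n$ be fixed vectors, with $n\le K$. Let $y_1,\dots,y_n$ be independent, with means $\langle\phi_i,\theta\rangle\in[-1,1]$ and $p$-th central moments at most $\nu^p$, where $\|\theta\|\le\sqrt d$. For parameters $\rho,\lambda>0$, set
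$$\Sigma=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad\tau=\nu(K/\rho^2)^{1/p},\qquad\sigma=1+\nu(K/\rho^2)^\alpha.\tag{2}$$
We first truncate the responses, $\bar y_i=(y_i)_{[-1-\tau,1+\tau]}$. We then truncate their contributions to each prediction:
$$\tilde r(x)=\sum_{i=1}^n\big(x^\top\Sigma^{-1}\phi_i\,\bar y_i\big)_{[-t,t]},\qquad t=\sigma\|x\|_{\Sigma^{-1}}.\tag{3}$$

**Theorem 4.1.** There is a deterministic vector $\xi$ with $\|\xi\|_\Sigma\le\rho\sigma$ such that, for each $x$ and each $\iota\ge1$, with probability at least $1-2e^{-\iota}$,
$$|\tilde r(x)-\langle x,\theta+\xi\rangle|\le(4\sigma\iota+\sqrt{\lambda d})\,\|x\|_{\Sigma^{-1}}.$$

*Proof.* The first truncation produces $\xi$, and the second allows the use of Bernstein's inequality. The details are in Appendix A. ∎

**Remark 4.2.** The vector $\xi$ does not depend on $x$. Increasing $\rho$ therefore reduces the error that varies from state to state, at the cost of a larger error shared by all states. When $\epsilon=1$ we have $\alpha=0$, and there is nothing to gain.

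## 5 Linear MDPs

### 5.1 Algorithm Description

Split-LSVI works in phases of doubling length. Within a phase it plans with the reward estimate of the previous phase, and it reads the new rewards only when the phase ends. Episodes are numbered within the current phase, and $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$.

**Parameters.** The algorithm keeps a guess $G\ge1$ of $\Gamma^*$. Put $\kappa=\sqrt{d/G}$. The *exact mode* uses $\rho=\kappa$ and the *fast mode* uses $\rho=\sqrt\kappa$. In both modes $\rho,\kappa\le\sqrt d$. With $\sigma$ from (2) and large absolute constants $C_1,C_2$, set
$$\lambda=\iota=C_1\log\frac{2dHAK(1+\nu)}\delta,\qquad\beta=C_2\iota(\sigma+d^{3/2}H),\qquad L=83H\sqrt d,$$
$$B=224\big(H\beta\sqrt{dK\iota}+H^2d^{3/2}\beta^2\iota\big).$$

**The local bonus.** Let $\Sigma_{k,h}=\lambda I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top$. Let $z_{k,h}(s,a)$ be the projection of $\beta\Sigma_{k,h}^{-1/2}\phi(s,a)$ onto the unit ball, and define
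$$b_{k,h}=3\|z_{k,h}\|+6\sqrt d\,\|z_{k,h}\|^2.$$

**The global direction.** The shared error is handled by one direction $u\in\mathcal U_{k,h}$, used at all states. In the exact mode, $\mathcal U_{k,h}$ is the unit ball. In the fast mode, it consists of $0$ and the normalizations of the nonzero vectors $z_{k,h}(s,a)$. Here $a$ ranges over all actions and $s$ over the observed states $s_{i,h}$ with $i<k$. For $h=1$ we always include $s_1$.

**Planning.** For a candidate $(h',u)$ with $h'\in[H]$ and $u\in\mathcal U_{k,h'}$, define the reward
$$r_h^{h',u}=\hat r_h+8b_{k,h}+8H\kappa\,\mathbf 1\{h=h'\}\langle z_{k,h},u\rangle.$$
Put $w_{k,h}[V]=\Sigma_{k,h}^{-1}\sum_{i<k}\phi_{i,h}V(s_{i,h+1})$ and $V_{H+1}^{h',u}=0$. For $h=H,\dots,1$, compute
$$Q_h^{h',u}=\Big(r_h^{h',u}+\langle\phi,w_{k,h}[V_{h+1}^{h',u}]\rangle+\beta\|\phi\|_{\Sigma_{k,h}^{-1}}\Big)_{[-L,L]},\qquad V_h^{h',u}=\max_aQ_h^{h',u}(\cdot,a).\tag{4}$$

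> **Algorithm 1: Split-LSVI** (stop after $K$ episodes in total)
>
> 1. Set $G=1$.
> 2. Start a new *run* with $\hat r_h=0$ for all $h$ and $n=1$.
> 3. Start a new *phase* with no data. For $k=1,\dots,n$:
>    - Find a candidate maximizing $V_1^{h',u}(s_1)$, and call the maximum $\bar V_k$.
>    - Play the greedy policy $\pi_k$ of this candidate.
>    - If $\sum_{i\le k}\big(\bar V_i-\sum_h\hat r_h(s_{i,h},a_{i,h})\big)>2B$, double $G$ and go to line 2.
> 4. For each $h$, compute $\tilde r_h$ by (3) from the step-$h$ data of this phase, and set $\hat r_h=\tilde r_h(\phi(\cdot,\cdot))_{[-3\sqrt d,3\sqrt d]}$. Double $n$ and go to line 3.

The next lemma explains the square root lost by the fast mode. Searching only over observed directions replaces the multiplier $\rho$ by $\rho^2$.

**Lemma 5.1.** Let $z$ be a random vector with mean $\bar z\ne0$, and let $\mathcal U$ be a compact subset of the unit ball containing $0$. Put $e=\bar z/\|\bar z\|$ and $c=\max_{u\in\mathcal U}\langle e,u\rangle$. Then
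$$\rho\|\bar z\|\le\rho^2\max_{u\in\mathcal U}\langle\bar z,u\rangle+\mathbb E\|z\|+\rho\,\mathbb E\big(\langle e,z\rangle-c\|z\|\big)_+.$$

*Proof.* If $\rho c\ge1$, then $\rho\|\bar z\|\le\rho^2c\|\bar z\|$, which is the first term. Otherwise, multiply the inequality $\|\bar z\|=\mathbb E\langle e,z\rangle\le c\,\mathbb E\|z\|+\mathbb E(\langle e,z\rangle-c\|z\|)_+$ by $\rho$. ∎

### 5.2 Computational Complexity

**Proposition 5.2.** The fast mode of Split-LSVI is efficient.

*Proof.* Each episode has $O(HKA)$ candidates. For each candidate, (4) is evaluated at $O(HKA)$ state-action pairs. Each evaluation, including that of $\hat r_h$, takes time $\mathrm{poly}(d,K)$. ∎

### 5.3 Regret Bound

**Theorem 5.3.** With probability at least $1-\delta$, Split-LSVI satisfies
$$\mathrm{Regret}(K)=\begin{cases}\tilde O\big(\nu H\sqrt d\,(\Gamma^*/d)^{\alpha}K^{1/p}+\mathcal R_0\big)&\text{in the exact mode},\\[2pt]\tilde O\big(\nu H\sqrt d\,(\Gamma^*/d)^{\alpha/2}K^{1/p}+\mathcal R_0\big)&\text{in the fast mode},\end{cases}$$
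where $\mathcal R_0=d^2H^2\sqrt K+\nu^2d^{3/2}H^3K^{2\alpha}+d^{9/2}H^4$.

*Proof.* The bonuses used during a phase dominate the error of the estimate formed at its end, simultaneously for all policies. An induction over phases turns this into a regret bound. The details are in Appendix B. ∎

For every $\epsilon<1$, the term $\mathcal R_0$ is of lower order in $K$.

## 6 Lower Bounds

Both lower bounds use contextual bandits with $\nu=1$ and $\|\theta_2\|\le1$. They extend to any $H\ge2$ by prepending steps with a single state and zero reward.

**Theorem 6.1.** Let $\epsilon\in(0,1]$, $K\ge d^q$ and $128\log^2(8K)\le\Gamma\le d$. For every learner there is an instance with $A=8K$ and $\Gamma^*\le\Gamma$ on which the expected regret is $\tilde\Omega\big(\sqrt d\,(\Gamma/d)^\alpha K^{1/p}\big)$.

*Proof.* In each of about $d/\Gamma$ states, we hide the best action among nearly orthogonal ones. The details are in Appendix C. ∎

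**Theorem 6.2 (Main theorem).** Assume Conjecture 3.3. Fix $\epsilon\in(0,1)$, $g\in[0,1)$, $c\ge q$ and $\gamma_0>0$. Put $K=\lceil d^c\rceil$ and $\Gamma=d^g\log^3d$. No efficient learner guarantees
$$\mathbb E\,\mathrm{Regret}(K)\le d^{-\gamma_0}\,\sqrt d\,(\Gamma/d)^{\alpha/2}K^{1/p}\tag{5}$$
for all large $d$ and all linear contextual bandits with $\nu=1$, $A\le d^{5c+11}$ and $\Gamma^*\le\Gamma$.

*Proof.* We place rows of the BPC matrix in one hidden block of actions. Under the alternative, a learner satisfying (5) must enter this block with constant probability. Under the null hypothesis, it cannot find the block.

The difficulty is that the other actions also have nonzero mean rewards, which depend on the unknown planted columns. At the scale of (5), the moment bound forces polynomially many informative outliers to appear. We generate these outliers, on the actions that the learner adaptively chooses, from a single guessed planted row. The details are in Appendix D. ∎

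**Corollary 6.3 (Sharp exponents).** In the setting of Theorem 6.2, fix $H\ge2$ and take $c\ge\max\{2/\alpha,2q,9\}$. Consider linear MDPs with $\nu=1$, $A\le d^{5c+11}$ and $\Gamma^*\le\Gamma$. The infimum of the exponents $\omega$ for which expected regret $O(d^\omega K^{1/p})$ is attainable equals
$$\tfrac12-(1-g)\alpha\ \text{ for arbitrary learners},\qquad\tfrac12-\tfrac{(1-g)\alpha}2\ \text{ for efficient learners}.$$
Only the lower bound for efficient learners uses Conjecture 3.3.

*Proof.* For such $c$ we have $\mathcal R_0=O(K^{1/p})$. Apply Theorem 5.3 with $\delta=1/K$, together with Theorems 6.1 and 6.2. ∎

**Remark 6.4.** The largest gap is $d^{\frac{1-\epsilon}{4(1+\epsilon)}}$, attained at $g=0$. It is caused by the tails. When $\epsilon=1$, the efficient algorithms of Xue et al. (2020) have regret $\tilde O(\sqrt{dK})$ on contextual bandits with $\|\theta_2\|\le1$. This matches Theorem 6.1 throughout its range of $\Gamma$.

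## 7 Conclusion

Under Conjecture 3.3, infinite variance forces a choice between optimal regret and polynomial time in linear MDPs, and we have identified the exponent of $d$ on both sides.

The results have three limitations. The hard instances have polynomially many actions, but more actions than episodes, and we do not know whether the ordinary planted clique conjecture suffices. We have not determined the optimal dependence on $H$ or optimized $\mathcal R_0$. Finally, we use a uniform moment bound, so combining our rates with the trajectory-dependent moments of Huang et al. (2023) remains open.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
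- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.
- S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT, 2016.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab., 1980.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
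- J. Huang, H. Zhong, L. Wang, L. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds. NeurIPS, 2023.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.
- V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- A. M. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. ICML, 2016.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
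- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- J. Wang, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419, 2025.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- B. Xue, G. Wang, Y. Wang, L. Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. IJCAI, 2020.
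- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.

## A Proof of Theorem 4.1

Write $\varepsilon_i=y_i-\langle\phi_i,\theta\rangle$. Since the means lie in $[-1,1]$,
$$|y_i-\bar y_i|\le(|\varepsilon_i|-\tau)_+\le|\varepsilon_i|^p\tau^{1-p},\qquad|\bar y_i|\le1+\min\{|\varepsilon_i|,\tau\}.$$
Hence $\Delta_i=\mathbb E\bar y_i-\langle\phi_i,\theta\rangle$ satisfies $|\Delta_i|\le\nu^p\tau^{1-p}$. Also $(\mathbb E\bar y_i^2)^{1/2}\le1+(\nu^p\tau^{2-p})^{1/2}=\sigma$.

Put $\xi=\Sigma^{-1}\sum_i\phi_i\Delta_i$. Because $\sum_i\phi_i\phi_i^\top\preceq\Sigma$,
$$\|\xi\|_\Sigma\le\Big(\sum_i\Delta_i^2\Big)^{1/2}\le\sqrt K\,\nu(K/\rho^2)^{-1/q}=\rho\nu(K/\rho^2)^\alpha\le\rho\sigma.$$

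Assume $x\neq0$, since the claim is trivial otherwise. The variables $Z_i=x^\top\Sigma^{-1}\phi_i\bar y_i$ are independent, and $\sum_i\mathbb EZ_i^2\le t^2$. Their means sum to
$$\sum_i\mathbb EZ_i=\langle x,\theta+\xi\rangle-\lambda x^\top\Sigma^{-1}\theta,$$
and the last term has absolute value at most $\sqrt{\lambda d}\,\|x\|_{\Sigma^{-1}}$.

Truncation at $t$ changes the mean of the sum by at most $\sum_i\mathbb EZ_i^2/t\le t$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, the truncated sum is within $t\sqrt{2\iota}+\frac43t\iota$ of its mean. These two errors add up to at most $4t\iota$. ∎

## B Proof of Theorem 5.3

### B.1 High-Probability Events

Fix a phase with $G<2\Gamma^*$ and condition on everything before it. Its nominal length $n$ is at most $K$. If the phase is interrupted, we continue it to length $n$ for the purpose of the analysis.

Let $\hat r$ be the estimate used during the phase, and let $\hat r^+$ be the estimate formed at its end. Let $\hat J(\pi)$ and $\hat J^+(\pi)$ be the corresponding values of $\pi$ under the true transitions.

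**Lemma B.1.** With probability at least $1-\delta/K$, the following hold for all $k\le n$ and all $h$.

- **(E1)** $\Sigma_{k,h}\succeq\frac12\big(I+\sum_{i<k}\Sigma_h^{\pi_i}\big)$.
- **(E2)** We have $|\langle\phi,w_{k,h}[V]\rangle-\mathbb P_hV|\le\beta\|\phi\|_{\Sigma_{k,h}^{-1}}$ at all state-action pairs. This holds for every $V=V_{h+1}^{h',u}$ in (4). It also holds for every $V=\sqrt d\,f$ with
$$f(s)=\max_a\big(\langle e,z_{k,h+1}(s,a)\rangle-c\|z_{k,h+1}(s,a)\|\big)_+,\qquad\|e\|=1,\ c\in[0,1].$$
- **(E3)** There are a vector $\xi_h$ with $\|\xi_h\|_{\Sigma_{n+1,h}}\le\rho\beta$ and a set $\mathcal N_h$ of state-action pairs with the following properties. Every policy visits $\mathcal N_h$ with probability at most $1/(5\sqrt dHK)$. Outside $\mathcal N_h$,
$$|\tilde r_h(\phi)-r_h-\langle\phi,\xi_h\rangle|\le\beta\|\phi\|_{\Sigma_{n+1,h}^{-1}}.$$
- **(E4)** $\big|\sum_{i\le k}\big(\hat J(\pi_i)-\sum_h\hat r_h(s_{i,h},a_{i,h})\big)\big|\le B$.

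*Proof.* (E1) Let $X_i=\phi_{i,h}\phi_{i,h}^\top$, and let $\mathbb E_{i-1}$ condition on the earlier episodes. Since $e^{-X_i}\preceq I-X_i/2$, we have $\log\mathbb E_{i-1}e^{-X_i}\preceq-\Sigma_h^{\pi_i}/2$. By Lieb's concavity theorem, as in Tropp (2011),
$$\operatorname{tr}\exp\sum_{i\le k}\big(\Sigma_h^{\pi_i}/2-X_i\big)$$
is a supermartingale starting at $d$. With probability at least $1-de^{-\iota/2}$, all the partial sums are therefore $\preceq\frac\iota2I$. Now use $\lambda=\iota\ge1$.

(E2) We use Lemma D.4 of Jin et al. (2020). It applies to a fixed class of functions bounded by $L$, with sup-norm covering number $N$ at scale $1/K$. With probability at least $1-\delta'$, uniformly over the class and over $k$,
$$\Big\|\sum_{i<k}\phi_{i,h}\big(V(s_{i,h+1})-\mathbb P_hV(s_{i,h},a_{i,h})\big)\Big\|^2_{\Sigma_{k,h}^{-1}}\le4L^2\Big(\frac d2\log(1+K)+\log\frac N{\delta'}\Big)+8.$$

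The function $\hat r$ is fixed by our conditioning. Each function in (E2) is thus determined by the matrix $\beta\Sigma_{k,h+1}^{-1/2}$, a regression vector of norm at most $KL$, and the parameters $u,e,c$. It is Lipschitz in these parameters, with a constant polynomial in $d$ and $H$. Hence $\log N=O(d^2\log(\beta KL))$.

Regularization contributes at most $\sqrt{\lambda d}\,L\|\phi\|_{\Sigma_{k,h}^{-1}}$. The total coefficient of $\|\phi\|_{\Sigma_{k,h}^{-1}}$ is $O(d^{3/2}H\sqrt{\iota+\log C_2})$, which is at most $\beta$ for large $C_2$.

(E3) The policies of the phase do not use its rewards. Conditionally on all its states and actions, the rewards are therefore independent, and Theorem 4.1 applies. Let $\mathcal N_h$ be the set on which the stated inequality fails. Each fixed pair belongs to $\mathcal N_h$ with probability at most $2e^{-\iota}$.

For $h>1$, the law of $s_h$ under any policy is dominated by $\sum_{j\le d}|\mu_{h-1,j}|$, a measure of mass at most $d$. For $h=1$, use the point mass at $s_1$. Take the product of this measure with the counting measure on actions. The expected measure of $\mathcal N_h$ is at most $2dAe^{-\iota}$, and Markov's inequality gives the claim.

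(E4) This follows from Azuma's inequality, with increments bounded by $6H\sqrt d$.

A union bound finishes the proof when $C_1$ is large. ∎

There are at most $K$ phases. From now on we assume (E1)–(E4) for all phases with $G<2\Gamma^*$.

### B.2 Regret Analysis

For every candidate, $\sum_h\|r_h^{h',u}\|_\infty\le L$. By (E2) and backward induction, both $Q_h^{h',u}$ and the expression in (4) before clipping dominate the $Q$-function of every policy for the reward $r^{h',u}$. In particular, clipping from below is never active. Applying (E2) again along $\pi_k$ gives, for every $\pi$,
$$\max_{h',u}\mathbb E_\pi\sum_hr_h^{h',u}\ \le\ \bar V_k\ \le\ \max_{h',u}\mathbb E_{\pi_k}\sum_h\Big(r_h^{h',u}+2\beta\|\phi\|_{\Sigma_{k,h}^{-1}}\Big).\tag{6}$$

**Lemma B.2.** For every $k\le n$ and every policy $\pi$,
$$\hat J(\pi)+8|\hat J^+(\pi)-J(\pi)|\le\bar V_k+8/K.$$

*Proof.* Write $z_h=z_{k,h}$ and $\zeta_h=\Sigma_{k,h}^{1/2}\xi_h/\beta$. Since $\Sigma_{k,h}\preceq\Sigma_{n+1,h}$, we have $\|\zeta_h\|\le\rho$. Consider the residual $\hat r_h^+-r_h-\langle z_h,\zeta_h\rangle$. Its absolute value is always at most $5\sqrt d$.

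Suppose that $\|z_h\|<1$ at a pair outside $\mathcal N_h$. Then $\langle z_h,\zeta_h\rangle=\langle\phi,\xi_h\rangle$. By (E3), $|\tilde r_h(\phi)|\le2+\rho\le3\sqrt d$, so the clipping in line 4 is inactive. The residual is then at most $\|z_h\|$ in absolute value.

With $\bar z_h=\mathbb E_\pi z_h$, these two bounds give
$$|\hat J^+(\pi)-J(\pi)|\le\sum_h\Big(\rho\|\bar z_h\|+\mathbb E_\pi\big[\|z_h\|+5\sqrt d\|z_h\|^2\big]\Big)+\frac1K.\tag{7}$$

In the exact mode, $\rho\|\bar z_h\|=\kappa\max_{u\in\mathcal U_{k,h}}\langle\bar z_h,u\rangle$.

In the fast mode, we may assume $\bar z_h\neq0$. Lemma 5.1 gives
$$\rho\|\bar z_h\|\le\kappa\max_{u\in\mathcal U_{k,h}}\langle\bar z_h,u\rangle+\mathbb E_\pi\|z_h\|+\rho\,\mathbb E_\pi f(s_h),$$
where $f$ has the form in (E2) and takes values in $[0,1]$. By the definition of $\mathcal U_{k,h}$, the function $f$ vanishes at all observed states of layer $h$. For $h=1$ the last term is therefore zero. For $h>1$ we get $w_{k,h-1}[\sqrt df]=0$, and (E2) yields
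$$\rho\,\mathbb P_{h-1}f\le\min\big\{\sqrt d,\ \beta\|\phi\|_{\Sigma_{k,h-1}^{-1}}\big\}\le\|z_{h-1}\|+\sqrt d\|z_{h-1}\|^2.$$

In both modes, the right side of (7) is thus at most
$$\sum_h\mathbb E_\pi b_{k,h}+H\kappa\max_{h',u}\langle\bar z_{h'},u\rangle+\frac1K.$$
The first inequality of (6) completes the proof. ∎

Put $Y_k=\bar V_k-\hat J(\pi_k)$.

**Lemma B.3.** If $G\ge\Gamma^*$, then $\sum_{i\le k}Y_i\le B$ for all $k\le n$, and the run is not restarted.

*Proof.* Let $v_{k,h}=\mathbb E_{\pi_k}\|\phi(s_h,a_h)\|^2_{\Sigma_{k,h}^{-1}}$. By (E1) and (1), $\sum_kv_{k,h}\le4d\iota$. By (E1) and the Cauchy–Schwarz inequality,
$$\sum_k\max_h\|\phi_h^{\pi_k}\|_{\Sigma_{k,h}^{-1}}\le\sqrt{2K\Gamma^*}.$$

Projection onto the unit ball moves a vector $x$ by $(\|x\|-1)_+\le\|x\|^2$. Therefore
$$\|\mathbb E_{\pi_k}z_{k,h}\|\le\beta\|\phi_h^{\pi_k}\|_{\Sigma_{k,h}^{-1}}+\beta^2v_{k,h}.$$
The second inequality of (6) now gives
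$$Y_k\le\sum_h\Big(26\beta\sqrt{v_{k,h}}+56H\sqrt d\,\beta^2v_{k,h}\Big)+8H\kappa\beta\max_h\|\phi_h^{\pi_k}\|_{\Sigma_{k,h}^{-1}}.$$
Sum over $k$ and use $\kappa\sqrt{\Gamma^*}\le\sqrt d$ to obtain the bound $B$. By (E4), the statistic in line 3 is then at most $2B$. ∎

*Proof of Theorem 5.3.* By Lemma B.3, the guess always stays below $2\Gamma^*$. Fix a run. One episode increases the statistic in line 3 by at most $2L\le B$. By the restart rule and (E4), every executed prefix of a phase therefore satisfies $\sum_{i\le k}Y_i\le4B$, even if $G<\Gamma^*$.

Let $\hat J_j$ be the estimated value after $j$ completed phases of the run. We claim that
$$|\hat J_j(\pi)-J(\pi)|\le\tfrac12\mathrm{gap}(\pi)+4B\,2^{-j}\quad\text{for all }\pi.\tag{8}$$
This holds for $j=0$, because $|J(\pi)|\le H\le B$.

Assume (8) for $j-1$, and consider an executed prefix of phase $j$, of length $k\le2^{j-1}$. Substitute $\bar V_i=\hat J_{j-1}(\pi_i)+Y_i$ into Lemma B.2. Apply (8) to both $\pi$ and $\pi_i$, and sum over $i\le k$. This gives
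$$8k\,|\hat J^+(\pi)-J(\pi)|+\frac12\sum_{i\le k}\mathrm{gap}(\pi_i)\le\frac32k\,\mathrm{gap}(\pi)+13B.$$
If the phase is completed, taking $k=2^{j-1}$ proves (8) for $j$. In any case, taking $\pi=\pi^*$ bounds the regret of the phase by $26B$.

There are $O(\log(2\Gamma^*)\log(2K))$ phases in total, and $B$ is nondecreasing in $G$. Finally, $G=\tilde O(dH)$ gives
$$B=\tilde O\big(\nu H\sqrt d\,\rho^{-2\alpha}K^{1/p}+\mathcal R_0\big).$$
Here $\rho^{-2}=G/d$ in the exact mode and $\rho^{-2}=\sqrt{G/d}$ in the fast mode. ∎

## C Proof of Theorem 6.1

**The instances.** Put $A=8K$, $\Lambda=2\sqrt{\log A}$, $d_1=\lfloor\Gamma/(4\log A)\rfloor$ and $d_2=\lfloor d/d_1\rfloor$. Then $d_1\ge4\Lambda^2$. By Hoeffding's inequality and a union bound, there are $w_1,\dots,w_A\in\{\pm1\}^{d_1}$ with $|\langle w_a,w_{a'}\rangle|\le\Lambda\sqrt{d_1}$ for $a\ne a'$.

The context $s$ is uniform on $[d_2]$, and $\phi(s,a)=e_s\otimes w_a/\sqrt{d_1}$, padded with zeros. Draw independent uniform actions $a_s$ for $s\in[d_2]$, and set
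$$r(s,a)=\Delta\frac{\langle w_a,w_{a_s}\rangle}{d_1},\qquad\Delta=\frac{\sqrt{d_1}}\Lambda\Big(\frac{d_2}{8K}\Big)^{1/q}.$$
The parameter has norm $\Delta\sqrt{d_2}\le1$. An action with mean $r$ pays $\operatorname{sign}(r)|r|^{1-q}$ with probability $|r|^q$, and zero otherwise. Its raw $p$-th moment is at most one, so halving all rewards ensures $\nu=1$.

The matrices $\Sigma_2^\pi$ are block diagonal. By Jensen's inequality and (1), each of the $d_2$ blocks contributes at most $2d_1\log(1+K)/d_2$ to $\Gamma^*$. The first step contributes at most $1+\log K$. Hence $\Gamma^*\le\Gamma$.

**The regret.** Fix $s$. Couple the interaction with a reference interaction in which all rewards at $s$ are zero. In the reference interaction, the $K$ actions that the learner's policies prescribe at $s$ are independent of $a_s$. They include $a_s$ with probability at most $K/A=1/8$.

Every other action at $s$ pays a nonzero reward with probability at most $d_2/(8K)$. Since $s$ is visited $K/d_2$ times in expectation, such a reward occurs with probability at most $1/8$. If neither event occurs, the two interactions agree.

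In each episode, the learner therefore prescribes a wrong action at $s$ with probability at least $3/4$. A wrong action loses at least $\Delta/2$. The expected regret is
$$\Omega(K\Delta)=\tilde\Omega\big(\sqrt{d_1}\,d_2^{1/q}K^{1/p}\big)=\tilde\Omega\big(\sqrt d\,(\Gamma/d)^\alpha K^{1/p}\big).\qquad∎$$

## D Proof of Theorem 6.2

Suppose that an efficient learner satisfies (5). Constants in this appendix may depend on $\epsilon,g,c,\gamma_0$. A quantity is *negligible* if it is $d^{-\omega(1)}$.

Put $\gamma=\min\{\gamma_0,1\}/5$ and $D=\lceil1/\gamma\rceil$. For $m\to\infty$, define
$$d_1=\lceil m^{g/(1-g)}\rceil,\qquad d=d_1m,\qquad\ell=\lfloor m^{1/2-\gamma}\rfloor,\qquad\Lambda=\log d,$$
$$k_0=m^2(K+1),\qquad A_0=k_0^2,\qquad M=m^2KA_0,\qquad A=MA_0,$$
$$\eta=\ell^{-1/2}m^{-\gamma},\qquad p_0=\ell/K,\qquad R_0=p_0^{-1/p},\qquad\Delta=p_0^{1/q}\eta\ell\sqrt{d_1}/\Lambda.$$
Then $d_1=\Theta(d^g)$, and $A\le d^{5c+11}$ for large $m$. Moreover,
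$$K\Delta=\Omega\big(\sqrt d\,m^{-\alpha/2-2\gamma}K^{1/p}/\Lambda\big).$$
Since $\Gamma/d=\Theta(\log^3d/m)$, the right side of (5) is $o(K\Delta)$.

Fix $w_1,\dots,w_M\in\{\pm1\}^{d_1}$ with $|\langle w_j,w_{j'}\rangle|\le\Lambda\sqrt{d_1}$ for $j\ne j'$. A random choice fails with negligible probability.

### D.1 The Hard Instances

An instance is indexed by $j^*\in[M]$ and a set $S\subset[m]$ of size $\ell$. Let $U$ be the uniform law on $\{\pm1\}^m$, and let $U_S$ be $U$ conditioned on all coordinates in $S$ being $+1$. Write $x(S)=\sum_{i\in S}x_i$.

**Contexts.** The actions form $M$ blocks of size $A_0$. A context assigns to each action a pair $(w,x)$, and the feature of the action is $w\otimes x/\sqrt d$. We call $x$ the *row* of the action. There are two equally likely types of context.

- In an *open* context, the actions of block $j$ have $w=w_j$, and all rows are independent. Rows outside block $j^*$ have law $U$. Rows in block $j^*$ have law $(1-1/A_0)U+U_S/A_0$.
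- In a *forced* context, all actions have the same pair $(\sqrt{d_1}e_i,x)$, with $i$ uniform on $[d_1]$ and $x\sim U$. We treat them as a single action.

The feature map does not depend on $(j^*,S)$. An action in block $j^*$ of an open context is *special*, and all other actions are *ordinary*. A *hit* occurs when the learner plays a special action.

**Mean rewards.** Let $\theta=\Delta\sqrt d\,(w_{j^*}\otimes\mathbf 1_S)/(d_1\ell)$. Since $K\ge d^q$, we have $\|\theta\|=\Delta\sqrt{m/\ell}\le1$. The mean reward of an action is
$$r=\Delta\,\frac{\langle w,w_{j^*}\rangle}{d_1}\,\frac{x(S)}\ell\in[-\Delta,\Delta].$$
For an ordinary action $a$, put
$$t_a=\frac{\langle w,w_{j^*}\rangle}{\Lambda\sqrt{d_1}}\in[-1,1],\qquad\Psi_a(u)=\prod_{i\in S}(1+u\,\eta\,t_a\,x_i).$$
Then $r=p_0R_0\Psi_a'(0)$. For a special action, put $t_a=0$ and $\Psi_a\equiv1$.

**Reward laws.** By Lagrange interpolation, there are constants $\chi_0,\dots,\chi_D$ with $\sum_o\chi_oP(o/D)=P'(0)$ for all polynomials $P$ of degree at most $D$.

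Call an ordinary action *typical* if $|x(S)|\le\Lambda\sqrt\ell$, and *atypical* otherwise. For a typical action, let $\mathrm{err}=r-p_0R_0\sum_o\chi_o\Psi_a(o/D)$. The action pays:

- $\chi_oR_0$ with probability $p_0\Psi_a(o/D)$, for each $o\in\{0,\dots,D\}$ (*outcome $o$*);
- $\operatorname{sign}(\mathrm{err})|\mathrm{err}|^{1-q}$ with probability $|\mathrm{err}|^q$ (a *correction*);
- zero otherwise (*outcome $\perp$*).

Special and atypical actions pay $r$ deterministically.

**Lemma D.1.** For large $m$, the following hold uniformly in $(j^*,S)$.

1. The reward laws are well defined, have mean $r$, and have $p$-th moments $O(1)$. A correction occurs during the $K$ episodes with probability $o(1)$.
2. $\Gamma^*\le\Gamma$.
3. A learner with expected regret $o(K\Delta)$ has a hit with probability at least $0.3-o(1)$.

*Proof.* (1) For complex $z$ we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. For a typical action and complex $u$ with $|u|\le m^\gamma/\Lambda$, this gives
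$$|\Psi_a(u)|\le\exp\big(|u|\eta|x(S)|+\ell\eta^2|u|^2/2\big)\le e^2.$$
By Cauchy's estimate, the $j$-th Taylor coefficient of $\Psi_a$ has absolute value at most $e^2(\Lambda m^{-\gamma})^j$. Only the coefficients with $j>D$ contribute to $\mathrm{err}$. Hence
$$K|\mathrm{err}|^q=O\big(\ell\,(\Lambda m^{-\gamma})^{q(D+1)}\big)=o(1).$$
The probabilities in the first two items are nonnegative and sum to $o(1)$. The mean is $r$ by construction. The raw $p$-th moment is at most $1+e^2\sum_o|\chi_o|^p$.

(2) We omit the step index $h=2$. The forced contexts give $\Sigma^\pi\succeq I/(2d)$ for every policy.

Let $v=\theta/\|\theta\|$, and let $u$ be a unit vector orthogonal to $v$. For every action, $\langle w\otimes x,u\rangle$ is centered and sub-Gaussian with variance proxy $d_1$. This includes rows with law $U_S$, because $\langle w_{j^*}\otimes\mathbf 1_S,u\rangle=0$. The sub-Gaussian maximal inequality then shows that
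$$\phi^\pi=y_\pi v+\psi_\pi,\qquad|y_\pi|\le1,\qquad\|\psi_\pi\|^2\le D_1/d,\qquad D_1=2d_1\log A.$$

Since $\bar\Sigma_k\succeq(1+\frac{k-1}{2d})I$, we have $\sum_k\|\psi_{\pi_k}\|^2_{\bar\Sigma_k^{-1}}=O(D_1\log K)$. Also,
$$y_\pi^2vv^\top\preceq2\phi^\pi(\phi^\pi)^\top+2\psi_\pi\psi_\pi^\top\preceq6D_1\Sigma^\pi.$$
It follows that $\|v\|^2_{\bar\Sigma_k^{-1}}\le6D_1/(1+\sum_{i<k}y_{\pi_i}^2)$. The scalar case of (1) gives $\sum_ky_{\pi_k}^2\|v\|^2_{\bar\Sigma_k^{-1}}=O(D_1\log K)$. The first step adds at most $1+\log K$. Thus $\Gamma^*=O(d^g\log^2d)\le\Gamma$.

(3) Consider the policy that plays a special action with $x(S)=\ell$ when there is one, and a fixed ordinary action otherwise. Its value is at least $\frac12(1-e^{-1})\Delta\ge0.3\Delta$.

The expected maximum of $|r|$ over the ordinary actions is at most $p_0^{1/q}\eta\sqrt{2\ell\log(2A)}=o(\Delta)$. The expected total reward of any learner is therefore at most $K\Delta\,\mathbb P(\text{hit})+o(K\Delta)$. Comparing the two bounds proves the claim. ∎

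Multiplying all rewards by a small constant makes $\nu=1$. We suppress this constant below. Part 3 then applies to our learner.

### D.2 Simulating the Learner

Put $\eta_0=\eta\,m^{\gamma/2}$ and $N=8(D+1)\ell$. An *$S$-hint* is a vector in $\{\pm1\}^m$ with independent coordinates and mean $\eta_0\mathbf 1_S$. An $\emptyset$-hint is thus a uniform vector.

**Lemma D.2.** There is a polynomial-time randomized map, not depending on $S$, from one row to $N$ vectors. If the row has law $U$, the outputs are independent $\emptyset$-hints. If the row has law $U_S$, the outputs are independent $S$-hints, up to negligible total variation.

*Proof.* Let $Q$ be the uniform law on $\{\pm1\}^N$, and let $P$ be the product law with all means equal to $\eta_0$. On the event $E=\{y:\eta_0\sum_iy_i\le1/3\}$ we have $P/Q\le e^{1/3}$. Since $N\eta_0^2=O(m^{-\gamma})$, Hoeffding's inequality shows that $P(E^c)$ is negligible. Hence $P'=P(\cdot\mid E)$ satisfies $P'\le2Q$.

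Treat the $m$ input coordinates independently. Map $+1$ to a sample from $P'$, and map $-1$ to a sample from $2Q-P'$. Both mass functions depend only on the Hamming weight, so both laws can be sampled efficiently. A uniform input bit yields exactly $Q$, and an input bit fixed to $+1$ yields $P'$. ∎

The simulator knows $j^*$ but not $S$. It receives $N$ hints and $KA_0$ further rows. It produces each episode as follows.

> **Algorithm 2: One simulated episode**
>
> 1. Draw the learner's random bits for this episode and the type of the context. In an open context, fill block $j^*$ with $A_0$ unused input rows. In a forced context, draw the index $i$.
>
>    Let $X$ denote the array of ordinary rows, which is still to be chosen. The learner's action is now a function $a(X)$ computable in polynomial time. Let $A'\in\{A,1\}$ be the number of actions in this context.
> 2. Select each $o\in\{0,\dots,D\}$ with probability $4p_0$. With the remaining probability, go to line 5.
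> 3. Take an unused hint $\zeta$ and run $T=mA$ independent trials. In each trial, pick an action $a$ uniformly. Draw $X$ uniformly, except that the row of $a$, if $a$ is ordinary, has independent coordinates with mean $\vartheta_a\zeta$. Here $\vartheta_a=m^{-\gamma/2}t_a\,o/D$. The trial *succeeds* if $a(X)=a$.
> 4. If $Z$ trials succeed, *accept* with probability $\min\{1,ZA'/(4T)\}$. On acceptance, present the array of a uniformly chosen successful trial, record outcome $o$, pay $\chi_oR_0$, and end the episode.
> 5. Otherwise, present a fresh uniform $X$, record outcome $\perp$, and pay zero.

The number of hints requested is binomial with mean $N/2$. The supply therefore runs out with negligible probability, in which case the simulator stops without a hit.

All $T$ trials share one hint. This is essential, because there are far fewer hints than actions. The next lemma shows that the sharing has a negligible effect.

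**Lemma D.3.** Suppose that the hints are independent $S$-hints, where $S=\emptyset$ is allowed and gives $\Psi_a\equiv1$. Condition on the past and on line 1. Up to negligible total variation, the array and the outcome have the following *ideal law*. With respect to the uniform law of $X$, its density is $p_0\Psi_{a(X)}(o/D)$ for each outcome $o\ne\perp$, and is constant in $X$ for outcome $\perp$.

*Proof.* Fix the selected $o$, and first ignore the minimum in line 4. Each successful trial is then output with weight $A'/(4T)$.

After averaging over $\zeta$, the modified row in a trial for action $a$ has independent coordinates with mean $(o/D)\eta t_a\mathbf 1_S$. Its density with respect to $U$ is $\Psi_a(o/D)$. By linearity of expectation, the accepted array has density
$$\frac{A'}{4T}\cdot T\cdot\frac1{A'}\sum_a\mathbf 1\{a(X)=a\}\,\Psi_a(o/D)=\frac14\Psi_{a(X)}(o/D).$$
Multiplying by the selection probability $4p_0$ gives the claimed density. Line 5 gives a constant density for $\perp$.

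Restoring the minimum changes this measure by at most $A\,\mathbb P(ZA'>4T)$. It remains to show that this probability is negligible.

For uniform $X$, let $f_a(x)$ be the probability that $a(X)=a$, given that the row of $a$ equals $x$. For special $a$, let $f_a$ be the constant $\mathbb P(a(X)=a)$. Then $0\le f_a\le1$ and $\sum_a\mathbb E_Uf_a=1$. Given $\zeta$, a trial succeeds with probability $F(\zeta)/A'$, where
$$F=\sum_a\mathsf T_{\vartheta_a}f_a$$
and $\mathsf T_\vartheta$ is the noise operator on the cube.

The hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) states that $\|\mathsf T_\vartheta f\|_b\le\|f\|_{1+\vartheta^2(b-1)}$ for $b\ge1$, with norms taken under $U$. Take $b=\Lambda^2$ and $s=m^{-\gamma}b$. Since $\vartheta_a^2\le m^{-\gamma}$,
$$\|F\|_b\le\sum_a\|f_a\|_{1+s}\le\sum_a(\mathbb E_Uf_a)^{\frac1{1+s}}\le A^s=1+o(1).$$
By Markov's inequality, $U(F>2)\le(0.6)^{\Lambda^2}$, which is negligible.

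The density of an $S$-hint has second moment $(1+\eta_0^2)^{|S|}\le3$ under $U$. By the Cauchy–Schwarz inequality, the event $F(\zeta)>2$ is negligible for an $S$-hint as well.

When $F(\zeta)\le2$, the variable $Z$ is binomial with mean at most $2T/A'$. Since $T/A'\ge m$, Chernoff's bound gives $\mathbb P(Z>4T/A')\le e^{-2m/3}$. ∎

A *simulation* draws $j^*$ uniformly, turns one *candidate row* into hints by Lemma D.2, and runs Algorithm 2 for $K$ episodes.

**Lemma D.4.** Suppose that all input rows are independent.

1. If all of them have law $U$, the simulation has a hit with probability at most $K/M$ plus a negligible term.
2. Suppose that the candidate row has law $U_S$ and the other rows have law $(1-1/A_0)U+U_S/A_0$. Then, for large $m$, the simulation has a hit with probability at least $1/4$.

*Proof.* By Lemmas D.2 and D.3, we may assume at negligible cost that every episode follows the ideal law.

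(1) Here $\Psi_a\equiv1$. All rows shown to the learner are uniform, and the outcomes are independent of them. The whole interaction is therefore independent of $j^*$. The learner enters at most $K$ of the $M$ blocks.

(2) We modify the true instance $(j^*,S)$ in three ways:

- Corrections are replaced by outcome $\perp$.
- Atypical actions always give outcome $\perp$.
- Special actions give each outcome $o\neq\perp$ with probability $p_0$, and $\perp$ otherwise.

The first change affects the interaction with probability $o(1)$, by Lemma D.1. The second affects it with probability at most $2KAe^{-\Lambda^2/2}$. The third does not affect whether a first hit occurs. The hit probability in the modified instance is thus at least $0.3-o(1)$.

Now compare one episode of the modified instance with the ideal law, conditionally on the same history and the same draws in line 1. For $o\ne\perp$, the two densities agree unless $a(X)$ is atypical. The ideal mass of this exceptional set is at most
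$$p_0\sum_o\sum_a\mathbb E_U\big[\Psi_a(o/D)\mathbf 1\{a\text{ is atypical}\}\big].$$
This is negligible by the Cauchy–Schwarz inequality, since $\mathbb E_U\Psi_a(o/D)^2\le3$.

For outcome $\perp$, both densities lie in $[1-O(p_0),1]$. The squared Hellinger distance between the two conditional laws is therefore $O(p_0^2)$, uniformly over histories.

Integrating out the episodes from last to first shows that the Hellinger affinity of the two interactions is at least $(1-O(p_0^2))^K$. Since $Kp_0^2=\ell^2/K=o(1)$, their total variation distance is $o(1)$. ∎

### D.3 The Test

We are given an instance of $\mathrm{BPC}(n,m,k_0,\ell)$ with $n=k_0A_0=k_0^3$. These parameters satisfy the hypotheses of Conjecture 3.3.

Use only the first $m(K+1)A_0=n/m$ rows, and split them into $m$ groups. Each group has $A_0$ candidate rows and $KA_0$ other rows. For every candidate row, run a simulation with the other rows of its group and fresh randomness. Report "planted" if some simulation has a hit. This takes polynomial time.

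**Under the null hypothesis.** By Lemma D.4(1) and a union bound, the test errs with probability at most $mA_0K/M+o(1)=o(1)$.

**Under the alternative.** Condition on the set $S$ of planted columns. Drawing $n/m$ balls from an urn with $n$ balls of two colors, with or without replacement, gives laws within total variation $4/m$ (Diaconis and Freedman, 1980). We may therefore assume that the rows we use are i.i.d., each having law $U_S$ with probability $1/A_0$ and law $U$ otherwise.

Each group then contains a planted candidate row with probability at least $1-e^{-1}$. By Lemma D.4(2), the simulation using the first such row has a hit with probability at least $1/4$. The $m$ groups are independent, so the test errs with probability $o(1)$.

Both error probabilities tend to zero, which contradicts Conjecture 3.3. ∎
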